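# How memory moves the phase boundary of random threshold networks at large integer thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a common model of gene regulation, a node keeps its state when the sum of its $K$ inputs equals its threshold $h$. For integer $h$ this gives the nodes a memory, and the annealed approximation fails. We prove long-time results for the quenched model started from a uniformly random state. Phases are defined by letting the network size tend to infinity before the time. For every sufficiently large positive integer $h$ there is a single, discontinuous transition from frozen to chaotic dynamics. It occurs at $K=\kappa_2h^2+\kappa_1h+\kappa_0+O(1/h)$, rounded up, with explicit constants $\kappa_2\approx6.034$, $\kappa_1\approx4.077$ and $\kappa_0\approx-0.96$. This is below the annealed value by about $0.55h$. For large negative integer $h$ the deviation has the opposite sign: the frozen phase extends beyond the annealed boundary by at least order $h^2/\ln^2|h|$. For $h=0$ and $K\le9$, large finite networks reach a fixed point with high probability. For every integer $h$ and fixed $K$, with high probability every attractor is a fixed point or has a number of nonfrozen nodes proportional to the network size.

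## I. Introduction

In a threshold model of gene regulation, each of $N$ genes is on or off, $\sigma_i\in\{1,0\}$, and responds to the balance between its activators and repressors. We give each node $K$ inputs, chosen uniformly among the other nodes, with independent couplings $c_{ij}=\pm1$ of equal probability. All nodes are updated simultaneously by

$$
\sigma_i(t+1)=\begin{cases}1,&\sum_jc_{ij}\sigma_j(t)>h,\\ \sigma_i(t),&\sum_jc_{ij}\sigma_j(t)=h,\\ 0,&\sum_jc_{ij}\sigma_j(t)<h.\end{cases}\tag{1}
$$

With $h=0$ this is the rule of the yeast cell-cycle model of Li et al. [1]. Throughout, $h$ is an integer, so that ties can occur.

Szejka, Mihaljev and Drossel [2] computed the phase diagram of this ensemble in the annealed approximation [3]. Their simulations confirmed it only for non-integer thresholds. For integer $h>1$ chaos appeared at a smaller $K$ than predicted, and for integer $h\le1$ at a larger one. They attributed both effects to memory.

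Refined approximations were proposed in [4, 5]. For $h=0$ the transition is placed at $K=1$ in [5] and between $K=12$ and $13$ in [2], while the simulations of [2] were still frozen at $K=16$. Mozeika and Saad [6] derived exact equations for $N\to\infty$; see also [7]. These involve a number of order parameters that grows exponentially with time and can be used only for short times. They asked for a systematic approximation of such dynamics. Large thresholds were studied by Rohlf [8] in a $\pm1$ model without memory, where this difficulty does not arise.

We control the memory uniformly in time. For large $|h|$ this proves both deviations observed in [2], and for large positive $h$ it gives the quenched boundary itself.

## II. The phase diagram

### A. The infinite network

The initial state is uniformly random. A perturbed copy is obtained by reversing each initial value independently with probability $\epsilon\in(0,\frac12]$. "With high probability" (whp) refers to $N\to\infty$ at fixed $K$ and $h$.

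To any fixed depth, the ancestors of two given nodes form disjoint trees with probability $1-O(1/N)$. Hence proportions of nodes over any fixed time span converge in probability to the corresponding probabilities on the infinite $K$-ary tree. This reduction is standard [6, 9].

Let $X(t)$ and $Y(t)$ be the states of the root in the two copies. The input sum of the root is

$$S_t=\sum_{j=1}^Kc_jX_j(t).$$

The input trajectories $(X_j,Y_j)$ are independent copies of $(X,Y)$. They are independent of the signs $c_j$ and of the initial values of the root. Put

$$b_t=P(X(t)=1),\qquad a_t=P(X(t)\ne X(t-1)),\qquad d_t=P(X(t)\ne Y(t)).$$

We call the pair $(K,h)$

- **frozen** if $\sum_ta_t<\infty$, so that each node flips only finitely often;
- **chaotic** if $\liminf a_t>0$ and $\liminf d_t$ is bounded below by a positive number independent of $\epsilon$.

### B. Results

Let $\varphi$ be the standard normal density and $\Psi$ its upper tail. Let $\Psi_2(z,z';r)$ be the probability that two standard normal variables with correlation $r$ exceed $z$ and $z'$. By Mehler's formula,

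$$\Psi_2(z,z';r)=\sum_{n\ge0}\alpha_n(z)\alpha_n(z')r^n\tag{2}$$

with real coefficients $\alpha_n$. Thus $R_z(r)=\Psi_2(z,z;r)/\Psi(z)$ is increasing and strictly convex on $[0,1]$. It has $R_z(0)>0$, $R_z(1)=1$ and infinite slope at $1$. It therefore has a unique fixed point $\rho(z)$ in $(0,1)$, where its slope is less than one. Define

$$u(z)=z\sqrt{\frac{1-\rho(z)}{1+\rho(z)}},\qquad\theta(z)=\Psi(u(z)).$$

Since $z\varphi/\Psi$ is increasing, $z^2\Psi(z)$ has a unique maximum on $z>0$. It is nondegenerate and lies at the solution $z_*\approx1.1906$ of $z\varphi=2\Psi$. Write

$$b_*=\Psi(z_*)\approx0.1169,\qquad\rho_*=\rho(z_*)\approx0.1868,\qquad\theta_*=\theta(z_*)\approx0.1622,$$

$$\kappa(h)=\kappa_2h^2+\kappa_1h+\kappa_0,\qquad\kappa_2=\frac1{z_*^2b_*},\qquad\kappa_1=\kappa_2(1-2\theta_*).$$

The constant $\kappa_0$ is given in (11).

**Theorem 1 ($h>0$).** *There are constants $h_0,C$ such that for every integer $h\ge h_0$ there is an integer $K_c(h)$ with the following properties. The network is frozen for $K<K_c(h)$ and chaotic for $K\ge K_c(h)$, and*

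$$\lceil\kappa(h)-C/h\rceil\le K_c(h)\le\lceil\kappa(h)+C/h\rceil .$$

*Moreover:*

1. *For $K<K_c(h)$ the finite network whp reaches the all-off state in $O(\log N)$ steps.*
2. *At $K=K_c(h)$, $\limsup_t|b_t-b_*|$ tends to $0$ as $h\to\infty$.*
3. *The annealed map for $b_t$ first has a nonzero fixed point at $K=K_c(h)+2\kappa_2(\theta_*-b_*)h+O(1)$.*

In particular, for $h\ge h_0$ we have $K_c(h)=\lceil\kappa(h)\rceil$ unless $\kappa(h)$ is within $C/h$ of an integer.

**Theorem 2 ($h=0$).** *For $h=0$ and $K\le9$ the network is frozen, and the finite network whp reaches a fixed point. For each $\delta>0$ and sufficiently small $\epsilon$, the fixed points reached by the two copies whp differ in fewer than $\delta N$ nodes.*

For $h\le0$ put

$$\lambda=\sqrt{K/8\pi}\;e^{-h^2/2K},$$

which increases with $K$. When $h\to-\infty$ with $\lambda$ of order one, the annealed sensitivity of [2] is $\lambda+o(1)$; see Sec. IV C. The annealed boundary is thus at $\lambda=1+o(1)$.

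**Theorem 3 ($h\le0$).** *There are constants $\epsilon_0,L,h_0>0$ such that the network is chaotic whenever $h\le0$ and $\lambda\ge L$, and frozen whenever $h\le-h_0$ and $\lambda\le1+\epsilon_0$.*

Both ends of the window $1+\epsilon_0\le\lambda\le L$ have the form $K=h^2/(2\ln|h|-\ln\ln|h|+O(1))$. In this range $\partial_K\ln\lambda\sim2\ln^2|h|/h^2$. The frozen phase therefore extends past the annealed boundary by at least order $h^2/\ln^2|h|$.

**Theorem 4 (all integer $h$).** *For every $K$ and integer $h$, whp every attractor of the finite network is a fixed point or has more than $N/(eK^2)$ nonfrozen nodes.*

Below, $c$ and $C$ denote positive constants that may change from line to line, and $W_n$ is a sum of $n$ independent fair signs.

## III. Attractors and perturbations

### A. The number of nonfrozen nodes

In finite networks we let each node have $K$ input *slots* whose sources are independent and uniform. The probability that no node has a repeated input or a self-input is bounded away from zero. Statements that hold whp in this version therefore hold whp in the original ensemble.

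*Proof of Theorem 4.* Suppose that on an attractor at most one slot of a node has a nonfrozen source. Its input sum then takes at most two adjacent integer values, so it cannot be both above and below $h$. The node flips at most once, and by periodicity never.

Thus every nonfrozen node has two slots with nonfrozen sources. The expected number of sets of $j$ nodes in which each node has two slots with sources in the set is at most

$$\binom Nj\left[\binom K2\frac{j^2}{N^2}\right]^j\le\left(\frac{eK^2j}{2N}\right)^j.$$

For $1\le j\le N/(eK^2)$ these terms are at most $2^{-j}$, and each tends to zero. So does their sum. ∎

### B. The spreading of perturbations

**Proposition 5.** *The network is chaotic in each of the following cases.*

(a) *$|h|\le z_0\sqrt K$, $\inf_tb_t\ge1/200$, and $K$ is sufficiently large in terms of $z_0$.*

(b) *$h\le0$ and $\lambda\ge L$, for a suitable absolute constant $L$.*

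*Proof.* At time $t$, give input $j$ the type $(X_j(t-1),X_j(t),Y_j(t))$. Let $n$ inputs have type $111$, and let $M$ have a non-constant type. Fix a large absolute constant $D$. Call the types *regular* if

$$P(W_n=k)\ge D/K\quad\text{whenever }|k-h|\le12\sqrt M+2\text{ and }k\equiv n\pmod 2.$$

*Step 1.* We find $t_0$ such that $Ka_{t_0}\ge50$ and, for every $t\ge t_0$, the types are regular with probability at least $0.99$, even given the type of one input.

In case (a) take $t_0=1$. Then $a_1=\frac12P(S_0\ne h)\ge\frac14$. Given the input trajectories, the event that an input sum exceeds $h$ is increasing in the signs. It has probability at least $c$ if at least $K/400$ inputs are on. Apply Harris' inequality to the three sums that determine the type of a node, or to two sums and the independent initial value when $t=1$. It shows that type $111$ has probability at least $c$. Hence $n\ge cK$ with probability tending to one, and then $P(W_n=k)\ge c/\sqrt K\ge D/K$.

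In case (b) put $z=|h|/\sqrt K$ and $p=e^{-z^2/2}$. We have $K\ge8\pi L^2$ and, by symmetry of the signs, $b_t\ge\frac12$. By (a) we may assume that $z$ exceeds a large absolute constant. Also $p\ge K^{-1/2}$ and $z^2\le\ln K$.

Take $t_0=2$. Hoeffding's inequality gives $1-b_t\le p$ for $t\ge1$. So with probability tending to one, at most $4Kp$ inputs have a type other than $111$. In that case $k^2/2n\le z^2/2+C$ for the relevant $k$, and Stirling's formula gives

$$P(W_n=k)\ge cp/\sqrt K\ge cL/K\ge D/K.$$

The same estimate, summed over $h-\sqrt K/z\le k<h$, gives $P(S_1<h)\ge cp/z$. Since $S_0$ has the law of $W_{2K}/2$, we have $P(S_0\le h)\le p^2$. Therefore $Ka_2\ge K(cp/z-p^2)\ge50$.

*Step 2: flips persist.* Given the types, write $S_{t-1}$, $S_t$ and the sum of the perturbed copy at time $t$ as

$$W_n+U,\qquad W_n+V,\qquad W_n+V',$$

where $(U,V,V')$ comes from the non-constant types and is independent of $W_n$. Let $r$ inputs flip in step $t$. If $Ka_t\ge50$, then $r\ge5$ with probability at least $0.99$, even given the type of one input.

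Fix regular types with $r\ge5$. Then $P(V-U\ge3)\ge\frac1{16}$, and $P(|V|>12\sqrt M)\le\frac1{144}$ by Chebyshev's inequality. One of $h-V+1$ and $h-V+2$ has the parity of $n$. If $V-U\ge3$ and $W_n$ takes this value, then $S_{t-1}<h<S_t$.

So the root flips upwards in step $t+1$ with probability at least $cD/K\ge50/K$. The same argument applies to downward flips. By induction, $Ka_t$, $Kb_t$ and $K(1-b_t)$ are at least $50$ for all $t>t_0$.

*Step 3: perturbations grow.* Let $t>t_0$. Let $E$ be the event that the types are regular, $r\ge5$, and $\sum_jX_j(t)\equiv h\pmod2$. Given the type of one input, $E$ has probability at least $0.4$.

Let $s$ inputs differ between the copies. We have $d_t>0$ by induction, because inputs that differ can put the two sums on opposite sides of $h$. Consider the event that exactly one of the first $\min(K,\lceil1/(10d_t)\rceil)$ inputs differs. It gives

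$$P(E,\ s\ge1)\ge0.03\min(Kd_t,1).$$

Fix types in this event. If $s\ge3$, apply Step 2 to $V'-V$. The two sums lie on opposite sides of $h$ with probability at least $cD/K$.

If $s\le2$, then $V'>V>U$ with probability at least $\frac1{64}$. To see this, prescribe the $s$ signs so that $V'-V=s$, and require the other flipping inputs to contribute at least $3$ to $V-U$. The value $W_n=h-V$ has the correct parity, and it gives $X(t)=X(t+1)=0$ and $Y(t+1)=1$. Since $\frac1{64}>\frac1{144}$, this again has probability at least $cD/K$.

For large $D$ we obtain $Kd_{t+1}\ge2\min(Kd_t,1)$. Hence $\liminf d_t\ge1/K$ for every $\epsilon$. ∎

Part (b) is the chaotic half of Theorem 3.

## IV. The phase boundary

### A. $h>0$

Put $\eta=1/h$ and $\nu=K/h^2$.

#### 1. Time evolution of $b_t$

We have $P(S_t>h)\le b_{t+1}\le P(S_t\ge h)$. The Berry–Esseen theorem gives

$$|b_{t+1}-f_\nu(b_t)|\le\frac C{\sqrt{Kb_t}},\qquad f_\nu(b)=\Psi\big((\nu b)^{-1/2}\big)\le\frac{\nu b}{\kappa_2}.\tag{3}$$

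The second and fourth moments of the symmetric variable $S_t$ give

$$b_{t+1}\le\tfrac12\min\big(\nu b_t,\ \nu\eta^2b_t+3\nu^2b_t^2\big).\tag{4}$$

Let $h\ge6$. If $\nu\le1$, or if $\nu\le7$ and $b_t\le1/200$, then (4) at least halves $b$ at every later step. We then say that the activity *dies*. Since $a_t\le b_t+b_{t-1}$, the network is frozen in this case.

The function $f_\nu(b)$ increases in both arguments, and for $b>0$ we have $f_{\kappa_2}(b)=b$ only at $b_*$. Thus (3) has two consequences for large $h$.

- For fixed $\gamma>0$, the activity dies if $\nu\le\kappa_2-\gamma$, and $b_t\ge b_*$ for all $t$ if $\nu\ge\kappa_2+\gamma$.
- For fixed small $\delta>0$ and $\nu$ close enough to $\kappa_2$, the inequality $b_t\le b_*+\delta$ persists once it holds. The activity dies once $b_t\le b_*-\delta$.

It remains to treat $(\nu,\eta)$ in an arbitrarily small neighbourhood of $(\kappa_2,0)$.

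Let $r_{s,t}=E[X(s)X(t)]/\sqrt{b_sb_t}$. By the central limit theorem and induction, as $(\nu,\eta)\to(\kappa_2,0)$ the quantities $b_t$ and $r_{s,t}$ converge at fixed times to the solution of

$$b_{t+1}=\Psi(z_t),\qquad r_{0,t}=\sqrt{b_0b_t},\qquad r_{s+1,t+1}=\frac{\Psi_2(z_s,z_t;r_{s,t})}{\sqrt{\Psi(z_s)\Psi(z_t)}}\qquad(s<t),\tag{5}$$

where $z_t=(\kappa_2b_t)^{-1/2}$ and $b_0=\frac12$. In this limiting system $b_t$ decreases strictly to $b_*$.

By (2) and the Cauchy–Schwarz inequality, $r_{s+1,t+1}^2\le R_{z_s}(r_{s,t})R_{z_t}(r_{s,t})$. Hence all $r_{s,t}$ are at most $\max(\frac12,\sup_t\rho(z_t))<1$. Now $R_{z_*}(r)>r$ below $\rho_*$ and $R_{z_*}(r)<r$ on $(\rho_*,1)$. Taking upper and lower limits in (5) gives $r_{t,t+j}\to\rho_*$ for each $j\ge1$.

#### 2. The memory terms

Put $q_t=E[X(t)X(t-1)]$ and $q'_t=E[X(t)X(t-2)]$. Let $v_t$ be the matrix of second moments of $(X(t),X(t-1),X(t-2))$. Let $v_*$ have diagonal entries $b_*$ and off-diagonal entries $\rho_*b_*$.

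Take a centred Gaussian vector with covariance $\nu v_t$. A bracket with three symbols will record a condition on each coordinate: $>$ means greater than $1$, $=$ means that the density at $1$ is taken, and $\cdot$ means no condition. For example, $[=>\cdot]$ is the joint density of the first two coordinates integrated along $\{1\}\times(1,\infty)$.

**Lemma 6.** *Uniformly in $t$, whenever $(\nu,v_t)$ lies in a fixed small neighbourhood of $(\kappa_2,v_*)$,*

$$b_{t+1}=f_\nu(b_t)+\eta\Big([=>\cdot]-\tfrac12[=\cdot\,\cdot]\Big)+\eta^2\Big(J+[==>]-\tfrac12[==\cdot]\Big)+O(\eta^3),\tag{6}$$

$$q_{t+1}=[>>\cdot]+\eta\Big(\tfrac12[=>\cdot]-\tfrac12[>=\cdot]+[>=>]\Big)+O(\eta^2),\tag{7}$$

$$q'_{t+1}=[>\cdot>]+O(\eta).\tag{8}$$

*Here $J=J(z,b_t)$ with $z=(\nu b_t)^{-1/2}$, and*

$$J(z,b)=z^2\varphi(z)\left[\frac z{12}+\frac{(1-3b)(z^3-3z)}{24}\right].$$

*Proof.* The vector $\mathbf S=(S_t,S_{t-1},S_{t-2})$ is a sum of $K$ independent, bounded, symmetric vectors. Because $b_*<\frac13$ and $\rho_*<\frac12$, a summand equals zero, and equals each unit vector, with probability at least $c$. Its characteristic function therefore has modulus at most $e^{-c|\xi|^2}$ on $[-\pi,\pi]^3$.

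Fourier inversion and Taylor expansion now give the local Edgeworth expansion (cf. [10]) with uniform error:

$$P(\mathbf S=\sqrt K\,\mathbf x)=K^{-3/2}\Big[\varphi_{v_t}(\mathbf x)\big(1+K^{-1}P_4(\mathbf x)\big)+O(K^{-2})\Big].$$

Here $\varphi_{v_t}$ is the Gaussian density with covariance $v_t$, and $P_4$ is a quartic polynomial with bounded coefficients. Odd cumulants vanish by symmetry. Points with a coordinate of modulus larger than $\sqrt K\ln K$ are negligible by Hoeffding's inequality. Over the remaining points the errors add up to $O(K^{-2}\ln^3K)=O(\eta^3)$.

In particular, two consecutive ties have probability $O(\eta^2)$ and three have probability $O(\eta^3)$. Rule (1) therefore gives

$$b_{t+1}=P(S_t>h)+P(S_t=h,S_{t-1}>h)+P(S_t=S_{t-1}=h,S_{t-2}>h)+O(\eta^3),$$

$$q_{t+1}=P(S_t\ge h,S_{t-1}>h)+P(S_t\ge h,S_{t-1}=h,S_{t-2}>h)+O(\eta^2),$$

$$q'_{t+1}=P(S_t>h,S_{t-2}>h)+O(\eta).$$

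The vector $\mathbf S/h$ lies on a lattice of spacing $\eta$. By the midpoint rule, the conditions $>h$ and $\ge h$ become integrals from $1+\eta/2$ and $1-\eta/2$, with relative error $O(\eta^2)$. Each equality contributes a factor $\eta$.

Only $P(S_t>h)$ is needed more precisely. With $\zeta=\eta z$, the Euler–Maclaurin correction and the fourth cumulant $b_t-3b_t^2$ give

$$P(S_t>h)=\Psi(z+\zeta/2)-\frac{\zeta^2}{24}z\varphi(z)+\frac{\zeta^2}{24}(1-3b_t)(z^3-3z)\varphi(z)+O(\eta^3).$$

Expanding in $\eta$ proves the lemma. ∎

We next construct constant solutions of (6)–(8). For $z$ near $z_*$, write $\rho=\rho(z)$, $u=u(z)$ and $g=\varphi(z)\varphi(u)/\sqrt{1-\rho^2}$. Suppose that all diagonal entries equal $b$, all correlations equal $\rho$, and $z=(\nu b)^{-1/2}$. Gaussian conditioning gives

$$[=\cdot\,\cdot]=z\varphi(z),\qquad[=>\cdot]=[>=\cdot]=z\varphi(z)\theta(z),\qquad[==\cdot]=z^2g,$$

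$$[==>]=z^2g\,\Psi\Big(\frac u{\sqrt{1+2\rho}}\Big),\qquad[>=>]=z\varphi(z)\Psi_2\Big(u,u;\frac\rho{1+\rho}\Big).$$

The derivatives of $[>>\cdot]$ and $[=>\cdot]$ with respect to the correlation are $g$ and $z^2g/(1+\rho)$. Note that $g/\Psi(z)=R_z'(\rho)<1$. Define

$$
\begin{aligned}
\beta_0&=\Psi(z),\qquad\beta_1=z\varphi(z)\big(\theta(z)-\tfrac12\big),\\
\rho_1&=\frac{z\varphi(z)\Psi_2\big(u,u;\frac\rho{1+\rho}\big)-\rho\beta_1}{\Psi(z)-g},\\
\beta_2&=J(z,\Psi(z))+z^2g\left[\Psi\Big(\frac u{\sqrt{1+2\rho}}\Big)-\frac12+\frac{\rho_1}{1+\rho}\right].
\end{aligned}\tag{9}
$$

Substitution shows that the constant sequence

$$b=\beta_0+\eta\beta_1+\eta^2\beta_2,\qquad q=(\rho+\eta\rho_1)b,\qquad q'=\rho b,\qquad\nu=\frac1{z^2b}\tag{10}$$

satisfies (6)–(8) within the stated errors.

Put $F_i=z^2\beta_i$. Let $z^\circ$ maximize $F_0+\eta F_1+\eta^2F_2$ near $z_*$, and let $b^\circ,q^\circ,q'^\circ,\nu^\circ$ be the values (10) there. They are smooth functions of $\eta$. Expanding the maximum gives $h^2\nu^\circ=\kappa(h)+O(\eta)$, where

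$$\kappa_2=\frac1{F_0},\qquad\kappa_1=-\frac{F_1}{F_0^2},\qquad\kappa_0=\frac{F_1^2}{F_0^3}-\frac1{F_0^2}\left(F_2-\frac{(F_1')^2}{2F_0''}\right),\tag{11}$$

all evaluated at $z_*$. The identity $z_*\varphi(z_*)=2b_*$ gives the form of $\kappa_1$ stated earlier.

#### 3. Passage through the bottleneck

We now show that $\nu^\circ$ separates death from survival in the true dynamics, up to $O(\eta^3)$. Put

$$\mu=\nu-\nu^\circ,\quad\omega=|\mu|+\eta,\quad x_t=b_t-b^\circ,\quad y_t=q_t-q^\circ,\quad y'_t=q'_t-q'^\circ,$$

$$n_t=\max(|x_t|,|x_{t-1}|,|x_{t-2}|,|y_t|,|y_{t-1}|,|y'_t|).$$

Taylor expansion of (6) and (7) about the constant solution gives

$$
\begin{aligned}
x_{t+1}&=x_t+A\mu-Bx_t^2+\eta(\ell_0x_t+\ell_1x_{t-1}+\ell_2y_t)+O(E_t),\\
y_{t+1}&=ky_t+m(x_t+x_{t-1})+O\big(|\mu|+(n_t+\eta)^2\big),
\end{aligned}
$$

where $E_t=|\mu|(n_t+\omega)+(n_t+\eta)^3$. The coefficients are independent of $\eta$ and $\mu$. We have $k=R'_{z_*}(\rho_*)\in(0,1)$. Also $A,B>0$, since $f_\nu(b)=\nu bF_0((\nu b)^{-1/2})$ and $F_0''(z_*)<0$.

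A change of variable removes the delayed terms. Set

$$U_t=x_t+\eta(j_1x_{t-1}+j_2y_t),\qquad j_2=\frac{\ell_2}{1-k},\qquad j_1=\ell_1+mj_2.$$

With $\ell=\ell_0+j_1+mj_2$, we obtain

$$U_{t+1}-U_t=A\mu-Bx_t^2+\eta\ell x_t+O(E_t).\tag{12}$$

*The coefficient $\ell$ vanishes.* Equation (12) also applies to the constant sequences (10) with $z=z^\circ\pm\eta$. Their values of $\mu$ are $O(\eta^2)$ and agree up to $O(\eta^3)$, while $x=\mp\varphi(z_*)\eta+O(\eta^2)$. Subtracting the two equations gives $\ell\eta^2=O(\eta^3)$, so $\ell=0$.

*All deviations are controlled by $x_t$.* Fix $k'\in(k,1)$. In a small neighbourhood of $v_*$, (6)–(8) give

$$|y_{t+1}|+|y'_{t+1}|\le k'(|y_t|+|y'_t|)+C(|x_t|+|x_{t-1}|+|x_{t-2}|+\omega),\tag{13}$$

$$|x_{t+1}-x_t|\le C(x_t^2+\omega).\tag{14}$$

Choose a box $|x|\le\delta_0$, $|y|+|y'|\le\delta_1$ inside this neighbourhood, with $\delta_0$ much smaller than $\delta_1$. For small $\omega$, (13) shows that the trajectory can leave the box only through the $x$ coordinate.

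Fix $T_0$ such that the limiting system (5) lies in the box of half this size from time $T_0-2$ on. For small $\omega$, the true trajectory is then in the box at times $T_0-2,T_0-1,T_0$, and $x_{T_0}\ge c>0$.

As long as it stays in the box, (14) gives $|x_{t-j}|\le\Gamma^j(|x_t|+Cj\omega)$, where $\Gamma=(1-C\delta_0)^{-1}$. We may assume $\Gamma k'<1$. Iterating (13) yields

$$|y_t|+|y'_t|\le C(k')^{t-T_0}+C(|x_t|+\omega).$$

The first term is at most $C(k')^{t-T_0}|x_{T_0}|\le C(|x_t|+\omega)$. Hence

$$n_t\le C(|x_t|+\omega)\tag{15}$$

from time $T_0$ until the trajectory leaves the box.

*Conclusion.* With these constants fixed, choose $\delta$ much smaller than $\delta_0$. By (12) and (15), for small $\omega$ and $|x_t|\le2\delta$,

$$|U_{t+1}-U_t-A\mu+Bx_t^2|\le\tfrac12\big(A|\mu|+Bx_t^2\big)+C\eta^3.\tag{16}$$

Fix $T\ge T_0$ such that $b_*<b_T<b_*+\delta$ in the limiting system. For small $\omega$, the true trajectory stays in the box between $T_0$ and $T$, and has $b_*<b_T<b_*+\delta$ and $U_T>0$. By Sec. IV A 1, it then satisfies $|x_t|\le2\delta$ unless $b_t$ falls below $b_*-\delta$, in which case the activity dies. Let $C_1$ be a large constant.

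Suppose $\mu\le-C_1\eta^3$. By (16), $U_t$ decreases at each step by an amount bounded away from zero. It is bounded in the box, so the activity dies.

Suppose $\mu\ge C_1\eta^3$. By (15), $|x_t|\le2|U_t|+C\eta\omega$. If $U_t\ge0$ and $|x_t|\le2\delta$, then (16) gives

$$U_{t+1}\ge U_t-CU_t^2+\tfrac12A\mu-C\eta^2\omega^2-C\eta^3\ge0.$$

By (14) the trajectory is still in the box at time $t+1$. Thus $x_{t+1}\ge-C\eta$ and $b_{t+1}>b_*-\delta$. By induction this holds for ever.

#### 4. Proof of Theorem 1

We have $\mu=\eta^2(K-\kappa(h))+O(\eta^3)$. So the activity dies for $K\le\kappa(h)-C/h$, and $b_t$ stays above $1/200$ for $K\ge\kappa(h)+C/h$. In the second case the network is chaotic by Proposition 5(a).

For large $h$, at most one integer $K$ lies between these bounds. For that $K$, either $b_t\le1/200$ at some time and the activity dies, or Proposition 5(a) applies. This proves that $K_c(h)$ exists and lies in the stated range. At $K=K_c(h)$ the activity does not die, so eventually $|b_t-b_*|\le\delta$. Since $\delta$ can be arbitrarily small for large $h$, statement 2 follows.

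For statement 1, let $h\ge4$. A node can be on only if at least four of its inputs were on one step earlier. The probability that there are $j$ nodes, each with four slots from a common set of $2j$ nodes, is at most

$$\binom N{2j}\binom Nj\big(2Kj/N\big)^{4j}\le(C_Kj/N)^j.$$

The sum over $1\le j\le N/(2C_K)$ tends to zero. So whp every sufficiently small set of active nodes at least halves in each step. Since $b_t\to0$, the active set is whp that small after a bounded time.

For statement 3, consider the annealed map $b\mapsto P(S>h)+bP(S=h)$, where the inputs are on independently with probability $b$. It also obeys (3) and (4), so only $b\ge1/200$ and $\nu$ near $\kappa_2$ matter. There it equals $\Psi(z)+\eta z\varphi(z)(b-\frac12)+O(\eta^2)$. A nonzero fixed point exists exactly when the map does not decrease some such $b$. The threshold for this is

$$\frac1\nu=\max_z\,z^2\Big[\Psi(z)+\eta z\varphi(z)\big(\Psi(z)-\tfrac12\big)\Big]+O(\eta^2),$$

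that is, $K=\kappa_2h^2+\kappa_2(1-2b_*)h+O(1)$. ∎

### B. $h=0$

Reversing the signs and the initial value of the root complements its trajectory and leaves its inputs unchanged. Hence the law of $X$ is invariant under complementation.

Consider a node with input words $w_1,\dots,w_K$ on times $0,\dots,n$. Let $x$ be its state after applying (1) to the sums $S_0,\dots,S_n$. Flipping input $k$ would change the last sum by $e_k=c_k(1-2w_k(n))$. Call $k$ *pivotal* if this would flip the node, that is, if $S_n=0$ and $e_k=1-2x$. With $p_i=2^{1-K}\binom{K-1}i$, put

$$\Lambda_0=\frac K2\sum_ip_i^2,\qquad\Lambda_1=\frac K2\sum_ip_i\max(p_{i-1},p_{i+1}).$$

**Lemma 7.** *Suppose that the words, signs and initial value are independent, and that the law of each word is invariant under complementation. Then*

$$P(k\text{ is pivotal}\mid w_k)\le\Lambda_{w_k(n)}/K.$$

*Proof.* Condition on $w_k$, on the initial value, and on all sets $D_j=\{s:w_j(s)\ne w_j(n)\}$. Then $e_1,\dots,e_K$ and the $c_j$ with $j\ne k$ are independent fair signs.

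If $S_n=0$, then $S_s=\sum_je_j\mathbf 1\{s\in D_j\}$ for all $s$. On this event $x$ is therefore a nondecreasing function of $e_1,\dots,e_K$. Fix the $e_j$ with $j\ne k$, and let $i$ of them be positive. By monotonicity, at most one of the two values of $e_k$ can satisfy $e_k=1-2x$.

Finally, $c_jw_j(n)=(c_j-e_j)/2$. So $S_n=0$ requires the number of positive $c_j$, $j\ne k$, to equal $i$ if $w_k(n)=0$, and $i+e_k$ otherwise. Averaging gives the bound. ∎

The mean of the two constants is

$$\Lambda=\frac{\Lambda_0+\Lambda_1}2=\frac K{4^K}\sum_i\binom{K-1}i\max\left\{\binom Ki,\binom K{i+1}\right\}.$$

For $K=1,\dots,9$ the sum equals $1,4,12,44,150,562,2016,7660,28230$. In each case $\Lambda<0.97$.

*Proof of Theorem 2.* Split step $t$ into $K$ substeps, with input $k$ taking its new value in substep $k$. Let an auxiliary node start in state $X(t)$ and apply (1) after each substep.

If $X(t+1)\ne X(t)$, the auxiliary node flips in some substep $k$. Then input $k$ flips and is pivotal just beforehand. Lemma 7 applies to the input words extended by the preceding substeps. Upward and downward input flips are equally likely, so $a_{t+1}\le\Lambda a_t$. Thus $a_{T+1}\le\Lambda^T$ and the network is frozen.

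We pass to the finite network by confining all later flips to a subcritical cascade. A related strategy is used for recolouring processes in [11].

Fix a large $T$. Condition on all signs, on the word $(\sigma_i(0),\dots,\sigma_i(T))$ of every node, and on the word received by every slot. Any choice of sources with the prescribed words reproduces these data, by induction on time. Conditionally, the sources are therefore independent and uniform among the nodes with the required word.

Let $\mathcal A$ be the smallest set that contains

- every node that flips in step $T+1$;
- every node with a slot that is pivotal at time $T$ and has its source in $\mathcal A$;
- every node with two slots whose sources are in $\mathcal A$.

By induction on time, no node outside $\mathcal A$ changes after time $T$. Indeed, at most one of its slots ever changes, and that slot is not pivotal.

Explore $\mathcal A$ by processing its nodes one at a time and revealing the slots they feed. Let $N_w$ nodes have word $w$, and give each slot an independent uniform label in $(0,1]$. We let the $j$th processed node with word $w$ feed those slots of word $w$ whose labels lie in $((j-1)/N_w,\,j/N_w]$. This produces the correct conditional law. When a fraction $s_w$ of the nodes with word $w$ has been processed, the revealed slots of that word are those with label at most $s_w$.

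Let $\pi_w$ be the probability of $w$ on the tree. The proportion of nodes that are processed and have $\sigma_i(T)=x$ is, up to $o(1)$,

$$A_x=\sum_{w:\,w(T)=x}\pi_ws_w.$$

Reversing the signs and initial value of a node preserves pivotality. By Lemma 7, at most $\frac12N\pi_w\Lambda_{w(T)}+o(N)$ pivotal slots of word $w$ therefore belong to nodes in a given state. The number of pairs of revealed slots belonging to a common node is $N\binom K2(A_0+A_1)^2+o(N)$.

The law of large numbers for the revealed slots holds uniformly in $(s_w)$, since the counts are monotone and there are finitely many words. Thus, throughout the exploration, $\bar A=\max(A_0,A_1)$ whp satisfies

$$\bar A\le\Lambda^T+\Lambda\bar A+2K^2\bar A^2+o(1).$$

It starts at zero and moves in steps of size $o(1)$. For large $T$ it cannot reach $2\Lambda^T/(1-\Lambda)$. Hence $|\mathcal A|\le C\Lambda^TN$ whp.

For large $T$ this is less than $N/(eK^2)$, so the attractor is a fixed point by Theorem 4. The same bound on $\mathcal A$ holds for the perturbed copy. The two final states thus differ in a proportion at most $d_T+2C\Lambda^T+o(1)$ of the nodes. Since $d_T\to0$ as $\epsilon\to0$ at fixed $T$, the last claim follows. ∎

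### C. $h<0$

We prove the frozen half of Theorem 3. Here $o(1)$ refers to $h\to-\infty$ and is uniform in time.

#### 1. Local estimates

First suppose $\frac18\le\lambda\le2$, and put $\tau=2\lambda/K$. Then $h^2=K\ln K+O(K)$. For fixed $i$, Stirling's formula gives

$$P(W_m=h+i)=(2+o(1))\tau\quad\text{if }K-2K^{2/3}\le m\le K\text{ and }m\equiv h+i\pmod2.\tag{17}$$

By Hoeffding's inequality, $1-b_t=O(K^{-1/2})$ for $t\ge1$. Call a step $t\ge2$ *good* if at most $K^{2/3}$ inputs are off at time $t-1$ or $t$. A step fails to be good with probability at most $e^{-cK^{1/3}}$, even given the trajectory of one input.

Summing (17) over any fixed number of negative $i$ shows that $K(1-b_t)\to\infty$, uniformly for $t\ge2$. The number of active inputs then has either parity with probability $\frac12+o(1)$. The same estimates hold at the annealed fixed point. They show that the annealed sensitivity $\frac K2P(S=h)$ of [2] is $\lambda+o(1)$.

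Finally, $P(W_m=h)$ is nondecreasing along $m\equiv h$ for $m\le h^2$. Indeed, consecutive nonzero terms have ratio $(m+1)(m+2)/((m+2)^2-h^2)$. So

$$K\max_{m\le K}P(W_m=h)\le4\lambda+o(1).$$

Carry out the input flips of each step one at a time, as in Sec. IV B. The input sum then follows a path with increments $\pm1$. The root can flip in step $t+1$ only if this path leaves $h$ during step $t$. Hence

$$a_{t+1}\le K\max_{m\le K}P(W_m=h)\,a_t\le9a_t.\tag{18}$$

The first inequality holds for every $K$, and its factor increases with $K$. At the least $K$ with $\lambda\ge\frac18$, the factor is at most $\frac12+o(1)$. All networks with $\lambda<\frac18$ are therefore frozen, and we continue with $\frac18\le\lambda\le2$.

#### 2. Crossings

Consider steps $3,\dots,T$, and put $\Sigma_T=\sum_{t=3}^Ta_t$. We use three notions.

- A *crossing* is a passage $h\mp1,\ h,\ h\pm1$ of the path.
- A *wasted excursion* is a passage $h-1,h,h+1,h,h-1$ within a single step.
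- A *repeat* is an input flip such that the next flip is by the same input, and the number $m$ of active inputs between the two flips has the parity of $h$.

Let $\mathcal W$ be the expected maximum number of non-overlapping wasted excursions, and $\mathcal R$ the expected number of repeats.

The crossings are the sign changes of the path relative to $h$, with zeros ignored. All but at most one of the flips of the root are sign changes of the subsequence $S_t-h$. Deleting the interior of a wasted excursion removes two crossings and leaves this subsequence intact. Thus

$$\Sigma_T\le2+E[\text{number of crossings}]-2\mathcal W.$$

Condition on the input trajectories. A flip can begin a crossing only if $m\equiv h$ and the next flip is by another input. The two flips then have the same direction with probability $\frac12$. In a good step, (17) shows that the crossing has probability $(1+o(1))\tau$. The expected number of flips with $m\equiv h$ is $(\frac12+o(1))K\Sigma_T$, and steps that are not good contribute $o(\Sigma_T)$. Therefore

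$$\Sigma_T\le2+(\lambda+o(1))\Sigma_T-\tau\mathcal R-2\mathcal W.\tag{19}$$

Dropping the last two terms gives the annealed criterion $\lambda<1$. We show that they remove a fixed fraction of the flips.

**Lemma 8.** *There are absolute constants $c,C$ such that $\tau\mathcal R+\mathcal W\ge c\tau(K\Sigma_T-C)$.*

*Proof.* Call $Ka_t$ the *mass* of step $t$. A step is *fast* if its mass is at least $1/100$, and *slow* otherwise.

In a fast step, divide the $r$ input flips into $\lfloor r/5\rfloor$ consecutive blocks of five. Since $r$ is binomial, $E[\lfloor r/5\rfloor;\text{ good}]\ge cKa_t$. The parity of the sum alternates with each flip. So each block contains four consecutive flips that start from the parity of $h-1$. By (17), these form a wasted excursion with probability at least $\tau/10$. Hence

$$\mathcal W\ge c\tau\sum_{t\text{ fast}}Ka_t.\tag{20}$$

For an interval $I$ of steps, let $F_I$ be the number of flips of $X$ in $I$. If $I$ has mass at most $2$, then

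$$E[\text{number of repeats within }I]\ge cK\,E(F_I-1)_+.\tag{21}$$

To see this, fix the trajectory of one input. With probability at least $(1-2/K)^{K-1}$, no other input flips in $I$. Given this, the others remain independent. Their probability of being off changes by $O(1/K)$, so either parity still has probability $\frac12+o(1)$. Each flip of the fixed input in $I$, except its last, is then a repeat with that probability.

Cut each maximal run of slow steps into *full intervals* of mass between $1$ and $1.01$, and a remainder of mass less than $1$. Let $I$ be a full interval. If $K\,E[F_I;F_I\ge2]\ge\frac12$, then (21) gives at least $c$ expected repeats within $I$.

Otherwise $KP(F_I=1)\ge\frac12$. Given $F_I=1$, each step carries the flip with probability at most $1/50$. So with probability at least $c$, exactly four inputs flip in $I$, once each and in four different steps. By the parity argument just given and (17), with probability at least $c\tau$ the sum $S_t$ runs through $h-1,h,h+1,h,h-1$.

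The root then flips twice in the shifted interval $I+1$. This gives $K\,E(F_{I+1}-1)_+\ge cK\tau\ge c$. By (18), $I+1$ has mass at most $2$. So (21) gives at least $c$ expected repeats within $I+1$.

The full intervals are disjoint, as are their shifts, and at most one shift extends beyond $T$. If there are $Q$ full intervals, then $\mathcal R\ge c(Q-1)$. The number of remainders exceeds the number of fast steps by at most one, so

$$K\Sigma_T\le101\sum_{t\text{ fast}}Ka_t+2Q+1.$$

Together with (20), this proves the lemma. ∎

Since $K\tau=2\lambda$, Lemma 8 and (19) give

$$\Sigma_T\le C+\big((1-c)\lambda+o(1)\big)\Sigma_T.$$

Choose $\epsilon_0\in(0,1)$ with $(1-c)(1+\epsilon_0)<1$. For $\lambda\le1+\epsilon_0$ and large $|h|$, the sums $\Sigma_T$ are bounded in $T$. This completes the proof of Theorem 3. ∎

## V. Discussion

The two deviations reported in [2] have different causes at large $|h|$. For positive $h$, the transition is decided by whether activity survives. A node at a tie probably had a high input sum one step earlier. It is therefore on with probability close to $\theta_*$, while the annealed approximation uses the smaller value $b_*$. For negative $h$, the transition is decided by whether flips reproduce. Flips occur in bursts, and an input that merely undoes its own flip cannot carry the sum across the threshold.

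Our constants $h_0$, $\epsilon_0$ and $L$ are not explicit, and Theorem 1 does not cover the small thresholds simulated in [2]. Its formula is nevertheless within one unit of the simulated onset of chaos:

| $h$ | annealed [2] | simulated [2] | $\kappa(h)$ |
|---|---|---|---|
| 2 | 35 | 31 | 31.3 |
| 3 | 70 | 65 | 65.6 |

We have not determined the critical $K$ at $h=0$, or shown that there is a single transition inside the window of Theorem 3. The statements on chaos, and on freezing at negative $h$, concern the infinite network. They give no bound on attractor lengths.

For the update rule of the yeast model, Theorem 2 shows that random networks with up to nine inputs per node settle at a fixed point, and that small perturbations have small effects. The transition placed at $K=1$ in [5] counts a perturbed node that simply retains its state as propagating damage, and it is not an onset of chaos in our sense. Finally, critical Boolean networks have of order $N^{2/3}$ nonfrozen nodes [12]. By Theorem 4, no fixed $K$ and integer $h$ produce such attractors under rule (1).

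## References

[1] F. Li, T. Long, Y. Lu, Q. Ouyang and C. Tang, PNAS **101**, 4781 (2004).

[2] A. Szejka, T. Mihaljev and B. Drossel, *The phase diagram of random threshold networks*, New J. Phys. **10**, 063009 (2008); arXiv:0807.0429.

[3] B. Derrida and Y. Pomeau, Europhys. Lett. **1**, 45 (1986).

[4] R. Heckel, S. Schober and M. Bossert, *On random Boolean threshold networks* (2010).

[5] J. G. T. Zañudo, M. Aldana and G. Martínez-Mekler, *Boolean threshold networks: virtues and limitations for biological modeling*, arXiv:1011.3848.

[6] A. Mozeika and D. Saad, *Dynamics of Boolean networks: an exact solution*, arXiv:1101.3681; *Phase transitions and memory effects in the dynamics of Boolean networks*, arXiv:1106.4948.

[7] C. J. Hurry, A. Mozeika and A. Annibale, *Dynamics of sparse Boolean networks with multi-node and self-interactions*, arXiv:2206.05228.

[8] T. Rohlf, *Critical line in random threshold networks with inhomogeneous thresholds*, arXiv:0707.3621.

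[9] B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).

[10] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions* (Wiley, 1976), Sec. 22.

[11] M. Anastos, O. Cooley, M. Kang and M. Kwan, *Partitioning problems via random processes*, arXiv:2307.06453.

[12] V. Kaufman, T. Mihaljev and B. Drossel, *Scaling in critical random Boolean networks*, Phys. Rev. E **72**, 046124 (2005).
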